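# A Tight Cube-Root Law for the Regret of Contextual Bayesian Optimization with Many Time-Average Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the costs of learning add up when a black-box objective is optimized online under $N$ black-box time-average constraints. Xu, Jiang, Svetozarevic and Jones bound the regret at zero violation by a sum of $N+1$ information-gain terms. We replace each term by the best regret $\rho_i$ attainable for that function alone, and determine how these numbers must be combined. With Slater margin $\xi$, the answer is
$$\Psi=\Big(\frac{\rho_0^3}{\xi}+\sum_{i=1}^N\frac{\rho_i^3}{\xi^3}\Big)^{1/3}.$$
An algorithm attains zero violation and regret $\tilde{\mathcal O}(\Psi)$ for arbitrary kernels, adaptive contexts and noise of bounded variance. Conversely, there are linear kernels for which zero violation forces regret $\Omega(\Psi)$. In the worst case, therefore, $N$ equally difficult constraints cost $N^{1/3}$ times as much as one, and the margin multiplies the cost of learning the objective by $\xi^{-1/3}$.

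## I. Introduction

A controller that is tuned online often has to respect several budgets at once, such as limits on discomfort in each room of a building. Each budget is an unknown function of the parameters and the operating conditions. Since all these functions are learned on the same plant, an experiment made for one of them is charged to every budget.

Bayesian optimization with guarantees on cumulative violation was developed in [2], [3]. Xu et al. [1] extended the primal-dual method of [2] to adversarial contexts. They obtain zero time-average violation and regret
$$\mathcal O\Big(\sum_{i=0}^N\gamma_{i,T}\sqrt T\Big),\tag{1}$$
where $\gamma_{i,T}$ is the maximum information gain of the $i$th kernel.

The individual terms of (1) are often loose. For one function without contexts, the rate is $\sqrt{T\gamma_T}$ up to logarithms of the horizon and of the number of actions [4], [5]. Adaptive action sets can raise it polynomially [6], while Sobolev structure can lower it when part of the input is not chosen by the learner [7]. Constrained methods built on regression oracles [8]–[10] give other bounds, tied to one exploration rule and to the number of actions. It is therefore natural to ask for a version of (1) in terms of the *optimal* regret for each function.

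The summation in (1) is also open to improvement. In [3], the violation of each constraint depends only on its own information gain, which suggests that the hardest function might determine the regret. We show that this fails for the optimal single-function regrets, and that their sum is too pessimistic. Our contributions are as follows:

- We turn any $N+1$ single-function learners into an algorithm with zero violation and regret $\tilde{\mathcal O}(\Psi)$. The learners are used as black boxes and coordinated by market-clearing prices.
- We construct instances on which every algorithm pays $\Omega(\Psi)$. The lower bound matches in $N$, in $\xi$ and in every $\rho_i$, and covers all regret exponents strictly between $1/2$ and $1$.

To our knowledge, neither direction was known.

## II. Problem Formulation

At step $t\in[T]$, the algorithm sees a context $z_t\in\mathcal Z$ and applies a parameter $\theta_t\in\Theta$. The context may depend on the whole past and on the unknown functions. As in [1], the benchmark is a solution $\theta^*(z)$ of
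$$\min_{\theta\in\Theta} f(\theta,z)\quad\text{subject to}\quad g_i(\theta,z)\le0,\quad i\in[N],$$
where $N\ge1$. We write $h_0=f$ and $h_i=g_i$.

**Assumption 1.** $\Theta$ is finite and $\mathcal Z$ is countable.

This replaces the compactness assumption of [1]. The constants in our theorems do not depend on either cardinality.

**Assumption 2.** Each $h_i$ has norm at most $1$ in the reproducing kernel Hilbert space of a known kernel $k_i$ with $k_i(x,x)\le1$.

In particular, $|h_i|\le1$.

**Assumption 3.** Step $t$ returns measurements $y_{0,t},\dots,y_{N,t}$. Given everything that precedes them, $y_{i,t}$ has mean $h_i(\theta_t,z_t)$ and variance at most $1$.

This includes the sub-Gaussian noise of [1], normalized to unit scale.

**Assumption 4.** For a known $\xi\in(0,1]$ and every $z$, some $\bar\theta(z)$ satisfies $g_i(\bar\theta(z),z)\le-\xi$ for all $i\in[N]$.

This is the uniform Slater condition of [1]. The point $\bar\theta(z)$ is not known.

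## III. Performance Metric

We use the contextual regret and the cumulative violation of [1],
$$\mathcal R_T=\sum_{t=1}^T\big(f(\theta_t,z_t)-f(\theta^*(z_t),z_t)\big),\qquad \mathcal V_T=\Big\|\Big[\sum_{t=1}^Tg(\theta_t,z_t)\Big]^+\Big\|,$$
where $g=(g_1,\dots,g_N)$. Thus $\mathcal V_T=0$ means that every constraint holds on average.

## IV. Learning a Single Function

Suppose that all terms of the Lagrangian but one are known. Minimizing it is then an unconstrained problem with known offsets, which we formalize as follows.

Fix a kernel $k$ and an unknown $h$ with $\|h\|\le1$. At each of $T$ steps, an adaptive environment shows a context $z_t$ and *prices* $c_t\in[-1,1]^\Theta$. The learner picks $a_t\in\Theta\cup\{\circ\}$, where $\circ$ is an idle action with $h(\circ,z)=c_t(\circ)=0$. It receives a measurement with conditional mean $h(a_t,z_t)$ and conditional variance at most $1$. Its regret is
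$$\sum_{t=1}^T\Big(h(a_t,z_t)-c_t(a_t)-\min_a\{h(a,z_t)-c_t(a)\}\Big).$$
A learner is specified by the distribution of its action given its history, the context and the prices.

**Definition 1.** The kernel $k$ is *$\rho$-learnable* if some learner has regret at most $\rho$ with probability at least $0.99$, for every such $h$ and every environment.

By Markov's inequality, any bound on the expected regret, multiplied by $100$, is a valid $\rho$. Standard methods give the following values. Here $\gamma_T=\max\frac12\ln\det(I+K_T)$, with the maximum taken over Gram matrices of $T$ points, repetitions allowed.

**Lemma 1.** Let $\Gamma=1+4\gamma_T$. The kernel $k$ is $\rho$-learnable for
$$\rho=\min\Big\{20\,\Gamma\sqrt T,\ 200\sqrt{(|\Theta|+1)T\Gamma}\Big\}.$$

*Proof.* Let $x_t=(a_t,z_t)$ and $\phi_t=k(x_t,\cdot)$, with $\phi_t=0$ when idle. Put $V_t=I+\sum_{s\le t}\phi_s\otimes\phi_s$. Let $\mu_t$ be the ridge estimate and $A_t=\|\mu_t-h\|_{V_t}^2$. The numbers $b_t=\|\phi_t\|^2_{V_{t-1}^{-1}}\le1$ satisfy $\sum_tb_t\le2\sum_t\ln(1+b_t)\le4\gamma_T$.

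If $\nu_t$ is the noise, then $V_t(\mu_t-h)=V_{t-1}(\mu_{t-1}-h)+\nu_t\phi_t$. The Sherman–Morrison formula gives
$$\mathbb E[A_t\mid\text{past},x_t]\le A_{t-1}-\tfrac12\big(\mu_{t-1}(x_t)-h(x_t)\big)^2+b_t.\tag{2}$$
Hence $A_t+4\gamma_T-\sum_{s\le t}b_s$ is a nonnegative supermartingale with initial value at most $\Gamma$. By Ville's inequality, $\max_tA_t\le100\Gamma$ with probability at least $0.99$. Minimizing the resulting lower confidence bound minus the price gives regret at most $20\sqrt\Gamma\sum_t\sqrt{b_t}\le20\Gamma\sqrt T$.

For the second value, let $K=|\Theta|+1$. For any estimated losses $\hat l\in\mathbb R^K$ and $\zeta>0$, inverse gap weighting gives a distribution $p$ with
$$\langle p,l\rangle-\min l\le 2K/\zeta+(\zeta/4)\langle p,(\hat l-l)^2\rangle\quad\text{for all }l\in\mathbb R^K$$
([11, Lem. 3], stated in this form in [10]). By (2), the expected squared errors sum to at most $2\Gamma$. Taking $\zeta=2\sqrt{KT/\Gamma}$ gives expected regret at most $2\sqrt{KT\Gamma}$. ∎

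## V. Algorithm and Theoretical Guarantees

Suppose that $k_i$ is $\rho_i$-learnable, with $\rho_i\ge\sqrt T$, and fix $\delta\in(0,1)$. Define
$$\Psi=\Big(\frac{\rho_0^3}{\xi}+\sum_{i=1}^N\frac{\rho_i^3}{\xi^3}\Big)^{1/3},\qquad L=\ln\frac{6NT}{\delta}.$$
Let $m$ be the smallest odd integer with $m\ge2L$, and set
$$\alpha_0=\frac{\rho_0}{4\Psi},\quad \alpha_i=\frac{\rho_i}{4\xi\Psi}\ \ (i\in[N]),\quad \kappa_i=4\alpha_i^2,\quad U=320m\xi\Psi,\quad \epsilon=\frac{8UL}{T}.$$
Every $\alpha_i$ is at most $1/4$.

The algorithm keeps $m$ copies of a $\rho_i$-learner for each $i\in\{0,\dots,N\}$. Copy $(i,j)$ has its own history and faces the scaled function $\alpha_ih_i$. We make two adjustments.

1. Once a copy has picked an action priced $-1$ more than $4\rho_i/3$ times, it idles forever.
2. Before prices are shown to a copy, each coordinate is rounded, independently and without bias, to a neighboring multiple of $1/T$.

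Let $D^{ij}$ be the distribution of the copy's next action at unrounded prices $c^{ij}\in[-1,1]^\Theta$. We call it the *demand*. Because of the rounding, it is continuous in $c^{ij}$. The prices also define estimates
$$\hat h_i(\theta)=\operatorname*{median}_{j\in[m]}\ \operatorname{clip}_{[-1,1]}\big(c^{ij}(\theta)/\alpha_i\big).$$
The step index and the current context are omitted where no confusion arises.

---

**Algorithm 1.** Primal-dual optimization with market-clearing prices.

Set $\lambda_{i,1}=1/(2UN)$ for $i\in[N]$. For $t\in[T]$:

1. Observe $z_t$.
2. **Primal update.** Find a distribution $p_t$ on $\Theta$ and prices $(c^{ij})$ such that
$$p_t\in\arg\min_p\Big\{\langle p,\hat h_0\rangle+\sum_{i=1}^N\lambda_{i,t}\big[\langle p,\hat h_i\rangle+\epsilon\big]^+\Big\},\tag{3}$$
and, for every copy and every $\theta\in\Theta$,
$$D^{ij}(\theta)>\tfrac12p_t(\theta)\Rightarrow c^{ij}(\theta)=-1,\qquad D^{ij}(\theta)<\tfrac12p_t(\theta)\Rightarrow c^{ij}(\theta)=1.\tag{4}$$
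3. **Exploration.** Let $E^{ij}=[D^{ij}-p_t/2]^+$ be the excess demand on $\Theta$. With $w_t\in(0,1]$ the normalizing constant, form the distribution
$$q_t=w_t\Big(p_t+\sum_{i=0}^N\frac{\kappa_i}{m}\sum_{j=1}^mE^{ij}\Big).$$
4. **Dual update.** Set $v_{i,t}=[\langle p_t,\hat h_i\rangle+\epsilon]^+$ and $\lambda_{i,t+1}=\lambda_{i,t}\big(1+w_tv_{i,t}/(2U)\big)$.
5. For each $i$, with probability $w_t$, *serve* a uniformly random copy: show it its rounded prices, record its action $a_i$, and draw a bit $\chi_i\sim\mathrm{Bernoulli}(\kappa_i)$ independently of the copy, prices and action. Couple these draws with $\theta_t\sim q_t$ so that $\theta_t=a_i$ whenever $\chi_i=1$ and $a_i\ne\circ$.
6. Apply $\theta_t$. Give each served copy an unbiased rounding of $\chi_i\alpha_iy_{i,t}/\kappa_i$ to a neighboring integer, or $0$ if it idled.

---

Lem. 2 in the Appendix shows that Steps 2 and 5 can always be carried out.

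**Remark 1.** Several ingredients are borrowed. The slack $\epsilon$ is used as in [1]. The existence proof for Step 2 uses the price player of Arrow and Debreu [12], and fixed-point prices serve as forecasts in [13]. Exponentially growing multipliers appear in [14], [15], and importance-weighted feedback to base learners in [16].

We now state the two main results.

**Theorem 1.** Let Assumptions 1–4 hold, and let each $k_i$ be $\rho_i$-learnable with $\rho_i\ge\sqrt T$. Put $C=30000$ and suppose that $CL^2\Psi\le T$. With probability at least $1-\delta$, Alg. 1 satisfies
$$\mathcal R_T\le CL^2\Psi\qquad\text{and}\qquad\mathcal V_T=0.$$

**Theorem 2.** There is an absolute constant $C'$ with the following property. Let $N\ge1$, $T\ge3$ and $\xi\in(0,1/2]$. Let $\rho_0,\dots,\rho_N>0$ satisfy
$$\rho_i^2\ge\Psi\sqrt T\ln T\qquad\text{and}\qquad\rho_i^3\ge1200\,\Psi^4/T\qquad\text{for all }i.\tag{5}$$
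Then there are a finite set $\Theta$, a single context and linear kernels $k_0,\dots,k_N$ such that:

1. Each $k_i$ is $C'\rho_i$-learnable.
2. For every algorithm, some instance satisfying Assumptions 1–4, with independent $\mathcal N(0,1)$ noise, has
$$\mathbb P\big(\mathcal V_T=0\ \text{ and }\ \mathcal R_T\le\Psi/100\big)<3/4.$$

***Proof Sketch.*** A learner with small regret exploits any price that is too high and avoids any price that is too low. Prices satisfying (4) therefore act as lower confidence bounds on $h_i$, with total error about $\rho_i/\alpha_i$. The errors of the constraints are repaid together, because the Slater point relieves all of them at once.

A learner may also insist on about $\rho_i$ experiments that the others do not want, and these costs add. Since it faces the weakened signal $\alpha_ih_i$, only a fraction of order $\alpha_i^2$ of its experiments must be run. Up to logarithms, the regret is
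$$\frac{\rho_0}{\alpha_0}+\frac1\xi\Big(\max_{i\in[N]}\frac{\rho_i}{\alpha_i}+\sum_{i=0}^N\alpha_i^2\rho_i\Big),$$
whose minimum over $\alpha$ has order $\Psi$. For Thm. 2, each function is given its own costly experiments. Complete proofs are in the Appendix.

**Remark 2.** Condition (5) leaves polynomial room. If $\min_i\rho_i=T^a$ with $1/2<a<1$, it holds whenever
$$\frac{\Psi}{\min_i\rho_i}\le\min\Big\{\frac{T^{a-1/2}}{\ln T},\ \Big(\frac{T^{1-a}}{1200}\Big)^{1/4}\Big\}.$$
Thus $N$, $1/\xi$ and the ratios $\rho_i/\rho_j$ may all be small powers of $T$. In particular, the $\ell_3$ norm in Thm. 1 cannot be replaced by an $\ell_p$ norm with $p>3$, and neither power of $\xi$ can be improved.

**Remark 3.** For fixed $\xi$, Lem. 1 and Thm. 1 recover (1) up to the factor $L^2$, under a weaker noise assumption. Any better single-function learner improves the bound directly. Tab. I lists two special cases.

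*Table I. Worst-case regret at zero violation, up to logarithms, in the range (5).*

| Case | All $\rho_i=\rho$ | $\sum_{i\ge1}\rho_i^3\le\xi^2\rho_0^3$ |
|---|---|---|
| $\mathcal R_T$ | $N^{1/3}\rho/\xi$ | $\rho_0/\xi^{1/3}$ |

## VI. Hard Instances

We now describe the instances of Thm. 2. They combine the hypercube construction for linear bandits [17, Ch. 24] with costly informative actions, as in [18], [19]. Set
$$d=\Big\lceil\frac{16\Psi}{\sqrt T}\Big\rceil,\quad \eta_0=\frac\Psi T,\quad \eta_i=\frac{\xi\Psi}T\ \ (i\in[N]),\quad \tau_i=\sqrt{\frac{\rho_i^3}{dT^2}},\quad \Delta_i=\frac{\eta_i}{\tau_i}.$$
A parameter $\theta$ consists of blocks $(a_i,b_i)\in\mathbb R\times\mathbb R^d$ for $i=0,\dots,N$. The kernels and functions are
$$k_i(\theta,\theta')=\tfrac12\big(a_ia_i'+\langle b_i,b_i'\rangle\big),\qquad h_i(\theta)=\tfrac12a_i-\Delta_i\langle\omega_i,b_i\rangle,$$
where $\omega=(\omega_0,\dots,\omega_N)\in\{\pm1\}^{(N+1)d}$ is unknown. The set $\Theta$ contains three kinds of points.

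- **Operating points.** For each $s\in\{\pm1\}^{(N+1)d}$, block $i$ is $(2\eta_i,\tau_is_i/d)$. Here $h_i=2\eta_i\operatorname{Ham}(s_i,\omega_i)/d$, where $\operatorname{Ham}$ is the Hamming distance.
- **Tests.** For each $i$ and $j\in[d]$, block $i$ is $(1,e_j)$, with $e_j$ the $j$th unit vector. Every other block is $(1,0)$. This test measures $\omega_{ij}$ and violates all the constraints.
- **Fallback.** Block $0$ is $(1,0)$ and every other block is $(-2\xi,0)$. Here $f=1/2$ and $g_i=-\xi$.

The operating points reveal too little to identify $\omega$. Each function therefore needs its own tests, and each test must be repaid by about $1/\xi$ fallback steps.

For a concrete case, take $\xi=1/2$ and $\rho_i=(8N+2)^{1/3}\sqrt T\ln T$, with $T$ large. Each function alone can be learned with regret $\mathcal O(\sqrt{dT\ln T})$, whereas the constrained problem forces regret $\Omega(d\sqrt T)$. Since $\gamma_{i,T}=\mathcal O(d\ln T)$, the constraints bring back the rate $\gamma_{i,T}\sqrt T$ of [1], up to a logarithm.

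## VII. Conclusion

This paper determined how single-function regrets combine under time-average constraints. The sum in (1) can be replaced by a weighted $\ell_3$ norm of the optimal single-function regrets. In the range (5), no bound in terms of these quantities can be better by more than logarithmic factors.

The lower bound is a worst case over kernels, and particular kernels may allow less regret. Alg. 1 solves a fixed-point problem at each step and is not claimed to be efficient. It also needs learners that tolerate noise of bounded variance. We do not know whether learners for sub-Gaussian noise alone would suffice, although Thm. 2 applies under either convention.

## References

[1] W. Xu, Y. Jiang, B. Svetozarevic, and C. N. Jones, "Primal-dual contextual Bayesian optimization for control system online optimization with time-average constraints," arXiv, April 2023.

[2] X. Zhou and B. Ji, "On kernelized multi-armed bandits with constraints," NeurIPS, 2022.

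[3] W. Xu, Y. Jiang, B. Svetozarevic, and C. N. Jones, "Constrained efficient global optimization of expensive black-box functions," ICML, 2023.

[4] M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini, "Finite-time analysis of kernelised contextual bandits," UAI, 2013.

[5] C. Ma and J. Scarlett, "A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082, 2026.

[6] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170, 2026.

[7] H. Hu and D. Simchi-Levi, "Minimax regret for Sobolev kernel-based reinforcement learning," arXiv:2610.34045, 2026.

[8] A. Slivkins, K. A. Sankararaman, and D. J. Foster, "Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression," COLT, 2023.

[9] D. Sarkar and A. Sinha, "A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression," arXiv:2602.05019, 2026.

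[10] K. Pandit, S. Ganguly, and A. Ghosh, "Cancellation-free constrained SquareCB for safe controller selection," arXiv:2611.21880, 2026.

[11] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," ICML, 2020.

[12] K. J. Arrow and G. Debreu, "Existence of an equilibrium for a competitive economy," *Econometrica*, 1954.

[13] S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor, "Logical induction," arXiv:1609.03543, 2016.

[14] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," FOCS, 1993.

[15] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," NeurIPS, 2024.

[16] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," COLT, 2017.

[17] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

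[18] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren, "Online learning with feedback graphs: Beyond bandits," COLT, 2015.

[19] B. Hao, T. Lattimore, and M. Wang, "High-dimensional sparse linear bandits," NeurIPS, 2020.

[20] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Transactions on Information Theory*, 2013.

## Appendix

Parts A–D assume the hypotheses of Thm. 1. Since $m\le2L+2\le4L$ and $\xi\Psi\ge\rho_1\ge\sqrt T$, these imply
$$\epsilon\le\xi,\qquad \rho_i\ge\max\{L,2\},\qquad T\ge4L+6,\qquad U\ge\sqrt{2TL}.$$
Let $\mathcal G_t$ contain everything up to and including the arrival of $z_t$.

### A. Bound the Learning Cost

**Lemma 2.** Steps 2 and 5 of Alg. 1 can be carried out. Conditionally on $\mathcal G_t$ and on copy $(i,j)$ being served, that copy experiences a valid step of the problem in Sec. IV, with function $\alpha_ih_i$.

*Proof.* Map $(p,(c^{ij}))$ to the set of all $(p',(c'^{ij}))$ such that $p'$ solves (3) at the prices $(c^{ij})$, and each $c'^{ij}$ maximizes
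$$\sum_{\theta\in\Theta}c'(\theta)\big(p(\theta)/2-D^{ij}(\theta)\big)$$
over $c'\in[-1,1]^\Theta$. Here $D^{ij}$ is evaluated at $c^{ij}$. The objectives are jointly continuous, and they are convex in $p'$ and linear in $c'$, respectively. The map therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which satisfies (3) and (4). The inputs to this problem range over a countable set, so any fixed selection is measurable.

For Step 5, fix $i$. The prescribed probability that a copy is served with $a_i=\theta$ and $\chi_i=1$ is
$$\frac{w_t\kappa_i}{m}\sum_jD^{ij}(\theta)\le w_t\Big(\frac{\kappa_i}2p_t(\theta)+\frac{\kappa_i}m\sum_jE^{ij}(\theta)\Big)\le q_t(\theta).$$
Set $\theta_t=a_i$ on these events, and otherwise draw $\theta_t$ from the normalized remainder of $q_t$. This couples the draws for function $i$ with $\theta_t\sim q_t$. To combine the couplings, draw $\theta_t$ first. Then make the draws for each $i$ from their conditional law given $\theta_t$.

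Finally, condition on the served copy, its rounded prices and its action $a_i\ne\circ$. The variable $\chi_i\alpha_iy_{i,t}/\kappa_i$ has mean $\alpha_ih_i(a_i,z_t)$ and second moment at most $2\alpha_i^2/\kappa_i=1/2$. Rounding preserves the mean and adds at most $1/4$ to the variance. ∎

Next we relate the prices to the regret of a copy. For copy $(i,j)$ at step $t$, let $l=\alpha_ih_i-c^{ij}$ be its loss at the unrounded prices, with $l(\circ)=0$. Define
$$r^{ij}_t=\sum_aD^{ij}(a)\big(l(a)-\min l\big),\qquad \hat h^{ij}=\operatorname{clip}_{[-1,1]}(c^{ij}/\alpha_i).$$

**Lemma 3.** Both $\max_\theta[\hat h^{ij}(\theta)-h_i(\theta)]^+$ and $\langle p_t,[h_i-\hat h^{ij}]^+\rangle$ are at most $2r_t^{ij}/\alpha_i$.

*Proof.* We drop the indices. Since $|h|\le1$, clipping gives
$$[\hat h-h]^+\le[-l]^+/\alpha,\qquad [h-\hat h]^+\le[l]^+/\alpha.$$
By (4), the parameters with price above $-1$ carry total demand at most $1/2$. Every other action, including $\circ$, has $l\ge0$. Hence $r\ge-\frac12\min l$, which proves the first bound.

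If $D\ge p_t/2$ on $\Theta$, then $\langle p_t,[l]^+\rangle\le2\sum_aD(a)[l(a)]^+\le2r$, because $\min l\le0$. Otherwise, (4) shows that some price equals $1$. Then $\min l\le-3/4$, so $r\ge3/8$ and $2r/\alpha\ge3$. The second bound then holds because $h-\hat h\le2$. ∎

Call copy $(i,j)$ *good* if its total regret, over the steps at which it is served and at the rounded prices, is at most $\rho_i$. The copies interact through the prices, so their failures need not be independent.

**Lemma 4.** For each $i$, with probability at least $1-e^{-L}$, more than $3m/4$ of its copies are good.

*Proof.* A pick at price $-1$ has regret at least $3/4$. The forced idling thus begins only after the regret has exceeded $\rho_i$, and it does not change the learner's failure probability on $\alpha_ih_i$.

The possible histories $H$ of a copy form a countable set. Let $W(H)$ be the supremum of the probability that the regret exceeds $\rho_i$, taken over valid continuations of $H$ to length $T$ with grid prices and integer measurements. Then $W(\emptyset)\le0.01$. Regret increments are nonnegative, so $W(H)=1$ once the regret exceeds $\rho_i$. Moreover, a valid step from $H$ to $H'$ satisfies $\mathbb E\,W(H')\le W(H)$, since it can be followed by nearly optimal continuations.

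At most one copy of learner $i$ is served at each step. By Lem. 2, the product $\prod_{j=1}^m(1+15W(H^{ij}))$ is therefore a supermartingale. Its initial value is at most $1.15^m$. If at least $m/4$ copies fail, its final value is at least $16^{m/4}=2^m$. This has probability at most $0.575^m\le e^{-m/2}\le e^{-L}$. ∎

**Lemma 5.** With probability at least $1-(N+1)(2m+1)e^{-L}$, there are numbers $u_{i,t}\ge0$ such that, at every step and for all $i\in\{0,\dots,N\}$,
$$\hat h_i\le h_i+u_{i,t}\ \text{ on }\Theta,\qquad \langle p_t,h_i-\hat h_i\rangle\le u_{i,t},\tag{6}$$
and
$$\sum_tw_tu_{0,t}\le U/\xi,\qquad \sum_tw_tu_{i,t}\le U\ \ (i\in[N]),\qquad \sum_t(1-w_t)\le U.\tag{7}$$

*Proof.* If $X_t\in[0,b]$ is determined by the end of step $t$, then $\mathbb E[e^{-X_t/b}\mid\mathcal G_t]\le\exp(-\mathbb E[X_t\mid\mathcal G_t]/(2b))$. Markov's inequality for the associated supermartingale shows that, with probability at least $1-e^{-L}$,
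$$\sum_t\mathbb E[X_t\mid\mathcal G_t]\le2\sum_tX_t+2bL.$$
We apply this twice to every copy, with $X_t=0$ when the copy is not served.

First, let $X_t\le5/2$ be its regret at the unrounded prices. Rounding changes each increment by at most $2/T$. Hence every good copy satisfies
$$\sum_t\frac{w_t}m r_t^{ij}\le2(\rho_i+2)+5L\le10\rho_i.\tag{8}$$
Second, let $X_t$ indicate a pick at rounded price $-1$. There are at most $4\rho_i/3+1\le2\rho_i$ such picks. By (4), excess demand occurs only at price $-1$, which rounding leaves unchanged. Hence every copy, good or not, satisfies
$$\sum_t\frac{w_t}m\|E_t^{ij}\|_1\le4\rho_i+2L\le6\rho_i.\tag{9}$$

Assume also the events of Lem. 4, and define
$$u_{i,t}=\frac4m\sum_{j\text{ good}}\frac{2r_t^{ij}}{\alpha_i}.$$
At each $\theta$, at least $m/4$ good copies lie weakly on either side of the median. Therefore
$$[\pm(\hat h_i-h_i)]^+\le\frac4m\sum_{j\text{ good}}[\pm(\hat h^{ij}-h_i)]^+,$$
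and Lem. 3 gives (6). By (8), $\sum_tw_tu_{i,t}\le80m\rho_i/\alpha_i$. This equals $U/\xi$ for $i=0$ and $U$ for $i\in[N]$.

Finally, $\sum_{i=0}^N\alpha_i^2\rho_i=\xi\Psi/16$. The definition of $w_t$ and (9) give
$$\sum_t(1-w_t)=\sum_{i,j}\kappa_i\sum_t\frac{w_t}m\|E_t^{ij}\|_1\le24m\sum_{i=0}^N\alpha_i^2\rho_i=\tfrac32m\xi\Psi\le U.\qquad∎$$

The arguments in Parts B and C are pathwise on the event of Lem. 5.

### B. Bound Cumulative Regret

Following [1], let $\pi_t$ put mass $\epsilon/\xi$ on $\bar\theta(z_t)$ and the rest on $\theta^*(z_t)$. With $f_t^*=f(\theta^*(z_t),z_t)$, we have
$$\langle\pi_t,g_i\rangle\le-\epsilon,\qquad\langle\pi_t,f\rangle\le f_t^*+2\epsilon/\xi.$$

**Lemma 6.** We have
$$\sum_tw_t\langle p_t-\pi_t,\hat h_0\rangle+U\sum_{i=1}^N\lambda_{i,T+1}\le1,\tag{10}$$
and $\sum_t(\langle q_t,f\rangle-f_t^*)\le21UL/\xi$.

*Proof.* By (6), $[\langle\pi_t,\hat h_i\rangle+\epsilon]^+\le u_{i,t}$. Comparing $p_t$ with $\pi_t$ in (3) gives
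$$\langle p_t-\pi_t,\hat h_0\rangle+\sum_i\lambda_{i,t}v_{i,t}\le\sum_i\lambda_{i,t}u_{i,t}.$$
Multiply by $w_t$ and sum over $t$. By the dual update, the second term on the left sums to $2U\sum_i\lambda_{i,T+1}-1$. The multipliers are nondecreasing, so by (7) the right side sums to at most $U\sum_i\lambda_{i,T+1}$. This proves (10).

Since $q_t\ge w_tp_t$ and $|f|\le1$, (6) also gives
$$\langle q_t,f\rangle-f_t^*\le w_t\big(\langle p_t-\pi_t,\hat h_0\rangle+2u_{0,t}+2\epsilon/\xi\big)+2(1-w_t).$$
By (7) and (10), the sum over $t$ is at most $1+2U/\xi+16UL/\xi+2U\le21UL/\xi$. ∎

### C. Bound Cumulative Violation

**Lemma 7.** For every $i\in[N]$, $\sum_t\langle q_t,g_i\rangle\le-U$.

*Proof.* The first sum in (10) is at least $-2T$. Hence
$$\lambda_{i,T+1}/\lambda_{i,1}\le2N(2T+1)\le e^L.$$
Since $\ln(1+x)\ge x/2$ on $[0,1]$, the dual update yields $\sum_tw_tv_{i,t}\le4UL$. By (6) and $\epsilon\le1$,
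$$\langle q_t,g_i\rangle\le w_t(v_{i,t}-\epsilon+u_{i,t})+(1-w_t)\le w_t(v_{i,t}+u_{i,t})-\epsilon+2(1-w_t).$$
By (7), the sum over $t$ is at most $4UL+U-8UL+2U\le-U$. ∎

### D. Proof of Thm. 1

By the Azuma–Hoeffding inequality, for each $i$ and with probability at least $1-e^{-L}$,
$$\sum_th_i(\theta_t,z_t)\le\sum_t\langle q_t,h_i\rangle+\sqrt{2TL}\le\sum_t\langle q_t,h_i\rangle+U.$$
Together with Lem. 5, the total failure probability is at most
$$(N+1)(2m+2)e^{-L}\le\frac{2N(4L+6)\delta}{6NT}\le\delta.$$
On the remaining event, Lem. 7 gives $\mathcal V_T=0$. Lem. 6 gives $\mathcal R_T\le22UL/\xi\le28160L^2\Psi$. ∎

### E. Proof of Thm. 2

We use the construction and notation of Sec. VI.

*1) The instances are admissible.* Since $\rho_i\le\Psi$, condition (5) gives
$$\sqrt T\le\rho_i\le\Psi\le T/1200,\qquad 16\le d\le17\Psi/\sqrt T\le\rho_i.$$
Using $\eta_i\le\Psi/T$, we obtain
$$d\Delta_i^2=\frac{d^2T^2\eta_i^2}{\rho_i^3}\le\frac{289\Psi^4}{T\rho_i^3}\le\frac14,\qquad \frac{\tau_i^2}d=\frac{\rho_i^3}{d^2T^2}\le1.$$
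Every block therefore has $|a_i|\le1$ and $\|b_i\|_2\le1$, so $k_i(\theta,\theta)\le1$. Also, $\|h_i\|^2\le2(1/4+d\Delta_i^2)\le1$.

The fallback satisfies Assumption 4. Since $\Delta_i\le1/8$, every function is at least $1/4$ at every test. Finally, $f\ge0$ on $\Theta$, and all functions vanish at the operating point $s=\omega$. The optimal value is therefore $0$.

*2) Each kernel is learnable.* Fix $i$. Every $h$ in the space of $k_i$ is a linear function of block $i$. The learner first measures each of the block values $x_0=(1,0)$ and $x_j=(1,e_j)$, $j\in[d]$, exactly $n=\lceil\rho_i/d\rceil$ times. All these values occur among the tests. This takes at most $4\rho_i$ steps and costs at most $16\rho_i$.

The errors $\varepsilon_j$ of the sample means satisfy $\mathbb E|\varepsilon_j|\le n^{-1/2}$. The learner estimates $h$ at the operating points through the identity
$$h(a,b)=a\,h(x_0)+\sum_jb_j\big(h(x_j)-h(x_0)\big).$$
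At these points $a=2\tau_i\Delta_i\le\tau_i$ and $|b_j|=\tau_i/d$. All the estimates therefore have error at most
$$Z=\tau_i\Big(2|\varepsilon_0|+\frac1d\sum_{j=1}^d|\varepsilon_j|\Big).$$
By Markov's inequality, with probability at least $0.995$,
$$TZ\le600\,T\tau_i\sqrt{d/\rho_i}=600\rho_i.$$

On the tests and the fallback, block $i$ takes at most $d+2$ values. For each value, the learner keeps a median-of-means confidence interval, as in [20]. Conditionally on earlier groups, a group of $n'$ measurements has a sample mean within $2/\sqrt{n'}$ of the truth with probability at least $3/4$. With $\mathcal O(\ln T)$ groups, Azuma's inequality and a union bound thus give intervals of radius $\mathcal O(\sqrt{\ln T/(1+n'')})$ after $n''$ measurements. These hold for all values and counts with probability at least $0.995$. While there are fewer measurements than groups, the interval $[-1,1]$ is used.

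At each remaining step, the learner minimizes an index minus the price. The index is the estimate at an operating point, $0$ at $\circ$, and the lower confidence limit elsewhere. The regret of a step is at most $2Z$, plus the length of the interval if a test or the fallback is chosen. With probability at least $0.99$, the total regret is
$$\mathcal O\big(\rho_i+\sqrt{dT\ln T}\big)=\mathcal O(\rho_i),$$
where we used $dT\ln T\le17\Psi\sqrt T\ln T\le17\rho_i^2$. This proves the first claim.

*3) Success identifies most signs.* Put $c=1/100$, and call the event $\{\mathcal V_T=0,\ \mathcal R_T\le c\Psi\}$ *success*. Suppose that some algorithm succeeds with probability at least $3/4$ for every $\omega$.

Let $n_{\rm fb}$ and $n_{\rm test}$ count the fallback steps and the tests. Let $H_i$ be the sum of $\operatorname{Ham}(s_i,\omega_i)/d$ over the operating steps. On success,
$$\tfrac12n_{\rm fb}+\tfrac14n_{\rm test}+2\eta_0H_0\le c\Psi,\qquad \tfrac14n_{\rm test}+2\eta_iH_i\le\xi n_{\rm fb}\le2c\xi\Psi\quad(i\in[N]).$$
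Consequently,
$$n_{\rm test}\le8c\xi\Psi,\qquad n_{\rm fb}+n_{\rm test}\le T/2,\qquad H_i\le cT\quad(0\le i\le N).$$
Modify the algorithm so that it switches permanently to the fallback instead of exceeding $8c\xi\Psi$ tests. Successful runs are unchanged, and the bound on $n_{\rm test}$ now always holds.

Let $\hat\omega_{ij}$ be the majority value of $s_{ij}$ over the operating steps, with ties broken in a fixed way. On success, each incorrect sign in block $i$ contributes at least $T/4$ to $dH_i$. Thus at most a fraction $4c$ of the signs in each block are incorrect.

Give coordinate $(i,j)$ the weight $\mu_i=1/(\xi\Psi\Delta_i^2)$. These weights sum to one, because
$$\sum_{i=0}^Nd\mu_i=\frac1{\xi\Psi}\sum_{i=0}^N\frac{\rho_i^3}{(T\eta_i)^2}=\frac1{\Psi^3}\Big(\frac{\rho_0^3}\xi+\sum_{i=1}^N\frac{\rho_i^3}{\xi^3}\Big)=1.$$
For uniformly random $\omega$, it follows that
$$\sum_{i,j}\mu_i\,\mathbb P(\hat\omega_{ij}\ne\omega_{ij})\le4c+\tfrac14=0.29.\tag{11}$$

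*4) The signs cannot be identified.* Let $\mathbb P_\omega$ be the law of a run, and let $\omega^{ij}$ be $\omega$ with coordinate $(i,j)$ flipped. The flip changes only $h_i$. It does so by $2\Delta_i$ at test $(i,j)$ and by $2\eta_i/d$ at each operating point. If $n_{ij}$ counts the uses of that test, the chain rule gives
$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^{ij}})\le2\Delta_i^2\,\mathbb E_\omega n_{ij}+\frac{2T\eta_i^2}{d^2}\le2\Delta_i^2\,\mathbb E_\omega n_{ij}+\frac1{128}.$$
The weighted average of these divergences is at most
$$\frac{2\,\mathbb E_\omega n_{\rm test}}{\xi\Psi}+\frac1{128}\le16c+\frac1{128}<0.18.$$
By the inequalities of Pinsker and Jensen, the weighted average of the total variation distances is less than $0.3$. Pairing $\omega$ with $\omega^{ij}$, as in Assouad's method, gives
$$\sum_{i,j}\mu_i\,\mathbb P(\hat\omega_{ij}\ne\omega_{ij})\ge\tfrac12(1-0.3)=0.35.$$
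This contradicts (11) and proves the second claim. ∎
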